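\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\meas}{\mathcal{M}(\real^{D})}
\newcommand{\df}{\stackrel{\text{def}}{=}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[A Short Proof of the Mean-Field Limit for Kernel Alignment]{A Short Proof of the Mean-Field Limit for Kernel Alignment with Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khuzani, Shen, Shahrampour, and Xing learn the distribution of random features by a particle stochastic gradient descent (SGD). Their main theorem asserts that the empirical measure of the particles converges to the unique solution of a McKean--Vlasov PDE, and that this solution has a density. We give a short proof. Once its martingale noise is subtracted, SGD is itself an approximate weak solution of the PDE, and any two approximate solutions that start close stay close. This one inequality yields existence, uniqueness, and convergence with an explicit rate. The proof uses no tightness criterion, no fixed-point construction of a nonlinear process, and no coupling with independent copies. We assume that the averaged drift is Lipschitz. The original statement omits this hypothesis, and we show that it is false without it, even for features with H\"older continuous gradients.
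\end{abstract}
\maketitle

\section{Introduction}

In the random feature model of Rahimi and Recht \cite{RR}, a kernel is specified by a probability measure on the feature parameters. Learning the kernel therefore means learning a measure. Khuzani, Shen, Shahrampour, and Xing \cite{KSSX} represent this measure by $N$ particles, and train the particles by SGD on a kernel alignment objective. Their mean-field theorem \cite[Theorem 4.2]{KSSX} describes the training for large $N$ by a nonlinear PDE. That theorem is the subject of this paper. Their finite-sample bound \cite[Theorem 4.1]{KSSX} is a separate statement, which we neither use nor treat.

Our contributions are the following:
\begin{itemize}
\item We derive all the conclusions of the mean-field theorem from one estimate for the linear continuity equation and one application of Doob's inequality. The complete proof consists of Appendices \ref{App:main} and \ref{App:linear}.

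\item The same argument gives more than was originally claimed. Uniqueness holds among all curves of probability measures, and the convergence is uniform in time, with an explicit error bound.

\item We show that the theorem cannot hold under the assumptions printed in \cite{KSSX}, which bound the gradient of the features but say nothing about its continuity. We add one hypothesis, namely that the averaged drift is Lipschitz. It holds for the Fourier features used in \cite{KSSX}. It can be localized, but it cannot be replaced by a H\"older condition of any exponent below one.
\end{itemize}

\subsection{Related works}

Mean-field limits of SGD are usually proved in one of two ways. The first is by compactness, as in \cite{KSSX}, Sirignano and Spiliopoulos \cite{SS}, and Descours \textit{et al.} \cite{DGMN}. One expands a test function along the iterates, bounds the martingale and remainder terms, proves tightness in a Skorokhod space, identifies the limit points, and then proves uniqueness separately.

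The second and shorter way is Sznitman's coupling \cite{Sz}. It was applied to SGD by Mei, Montanari, and Nguyen \cite{MMN}, and refined in \cite{MMM} and by Guillin, Nectoux, and Stos \cite{GNS}. Chizat, Marion, and Yesbay \cite[Section 5.3.2]{CMY} give a concise comparison of trajectories for a general bounded Lipschitz drift. These are the works closest to ours, and all of them impose a Lipschitz condition on the drift. To obtain the full theorem in this way, one needs
\begin{itemize}
\item[(a)] a fixed-point construction of the nonlinear dynamics;
\item[(b)] a uniqueness theorem for weak solutions of the PDE;
\item[(c)] a martingale bound for the sampling noise;
\item[(d)] a comparison of the particles with independent copies of the nonlinear dynamics, together with a law of large numbers for the copies.
\end{itemize}
Our observation is that (a) and (d) can be dropped. The duality proof of (b) tolerates an error term at no extra cost, and (c) says that SGD solves the PDE up to such an error. We do not recover the dimension-free or infinite-horizon concentration bounds of \cite{MMM,GNS}, which are not part of the theorem considered here.

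The individual devices are classical. Transporting a test function backward along the flow is the standard uniqueness argument for the continuity equation; see Ambrosio, Gigli, and Savar\'e \cite[Section 8.1]{AGS}. Deducing a mean-field limit from stability goes back to Braun and Hepp \cite{BH} and Dobrushin \cite{Do}, for whom the empirical measure is an exact solution. Obtaining existence and uniqueness from one inequality between approximate solutions is the Cauchy--Lipschitz method for ODEs \cite[Chapter 1]{CL}, and Piccoli and Rossi \cite{PR} construct solutions of nonlocal transport equations as limits of Euler schemes. Separating the accumulated noise from the drift is standard in stochastic approximation \cite{Be}, and a related pathwise idea of Tanaka for McKean--Vlasov equations is developed in \cite{CDFM}. What we add is their combination into a shorter proof, and the correction of the hypotheses.

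Section \ref{Sec:model} recalls the algorithm, Section \ref{Sec:results} states the results, and Section \ref{Sec:conclusions} concludes. The proofs are collected in the appendices.

\section{Kernel learning by particle SGD}
\label{Sec:model}

\subsection{The algorithm}

Let $P_{x,y}$ be a probability distribution on $\mathcal{X}\times\{-1,+1\}$, where $\mathcal{X}\subset\real^{d}$, and let $\varphi(x;\xi)$ be a Borel feature map with parameter $\xi\in\real^{D}$. We write $\meas$ for the Borel probability measures on $\real^{D}$, and $\pair{f}{\mu}=\int f\,\mathrm{d}\mu$. Given a pair of labeled samples $z=(x,y,\widetilde{x},\widetilde{y})$, set
\[
\psi_{z}(\xi)\df\varphi(x;\xi)\varphi(\widetilde{x};\xi),\qquad
G_{z}(\xi,\mu)\df\frac{\eta}{\alpha}\big(\pair{\psi_{z}}{\mu}-\alpha y\widetilde{y}\big)\nabla\psi_{z}(\xi).
\]
Here $\pair{\psi_{z}}{\mu}=K_{\mu}(x,\widetilde{x})$ is the kernel induced by $\mu$, $\alpha>0$ is the scale of the target kernel, and $\eta$ is the learning rate. The particle SGD of \cite{KSSX} is
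\begin{equation}
\label{Eq:SGD}
\xi^{k}_{m+1}=\xi^{k}_{m}+\frac{1}{N}G_{z_{m}}(\xi^{k}_{m},\widehat{\mu}^{N}_{m}),\qquad
\widehat{\mu}^{N}_{m}\df\frac{1}{N}\sum_{k=1}^{N}\delta_{\xi^{k}_{m}},
\end{equation}
where $z_{0},z_{1},\dots$ are i.i.d.\ with law $P_{x,y}^{\otimes2}$ and independent of the initial particles. We fix a horizon $T>0$ and put $\mu^{N}_{t}\df\widehat{\mu}^{N}_{\lfloor Nt\rfloor}$ for $0\le t\le T$.

\subsection{The mean-field equation}

Let $v[\mu](\xi)\df\expect_{z}[G_{z}(\xi,\mu)]$ be the averaged drift. The McKean--Vlasov PDE of \cite{KSSX} is
\begin{equation}
\label{Eq:PDE}
\frac{\partial p_{t}}{\partial t}
=-\frac{\eta}{\alpha}\,\expect_{z}\Big[\Big(\int\psi_{z}\,p_{t}\,\mathrm{d}\xi-\alpha y\widetilde{y}\Big)\nabla\cdot(p_{t}\nabla\psi_{z})\Big]
=-\nabla\cdot\big(p_{t}\,v[p_{t}\,\mathrm{d}\xi]\big).
\end{equation}
As in \cite{KSSX}, it is understood weakly. A \emph{curve} is a Borel map from $[0,T]$ to $\meas$, and $C_{b}^{\infty}$ denotes the smooth functions on $\real^{D}$ that are bounded together with each of their derivatives.

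\begin{definition}\textsc{(Weak Solution)}
A curve $(\mu_{t})$ is a weak solution of \eqref{Eq:PDE} if
\begin{equation}
\label{Eq:weak}
\pair{f}{\mu_{t}}=\pair{f}{\mu_{0}}+\int_{0}^{t}\pair{v[\mu_{s}]\cdot\nabla f}{\mu_{s}}\,\mathrm{d}s
\qquad\text{for all }f\in C_{b}^{\infty},\ t\in[0,T].
\end{equation}
\end{definition}

The drift will be bounded. Hence, by truncation and mollification, the test classes $C_{c}^{\infty}$, $C_{b}^{\infty}$, and the class $C_{b}^{3}$ of \cite{KSSX} all define the same solutions.

With the sign printed in \cite{KSSX}, which we have kept, a positive $\eta$ moves the particles up the gradient of the risk $\expect_{z}[(\pair{\psi_{z}}{\mu}-\alpha y\widetilde{y})^{2}]$. We allow every real $\eta$, so that descent is covered as well.

\section{Main results: stability and mean-field analysis}
\label{Sec:results}

We measure distances in the bounded Lipschitz metric
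\[
\beta(\mu,\nu)\df\sup\big\{\pair{f}{\mu-\nu}:\ \|f\|_{\infty}\le1,\ \mathrm{Lip}(f)\le1\big\}.
\]

\subsection{Assumptions}

The first three assumptions are those of \cite{KSSX}.
\begin{itemize}
\item[\textbf{(A.1)}] The set $\mathcal{X}$ is compact.

\item[\textbf{(A.2)}] The map $\varphi$ is bounded by $L$ and is $L$-Lipschitz in each argument. If $\nabla_{\xi}\varphi$ exists only almost everywhere, we fix a Borel version bounded by $L$, and define $\nabla\psi_{z}$ by the product rule.

\item[\textbf{(A.3)}] The measures $\widehat{\mu}^{N}_{0}$ converge weakly, in probability, to a deterministic compactly supported measure $\mu_{0}=q_{0}\,\mathrm{d}\xi$.

\item[\textbf{(A.4)}] The map $\xi\mapsto v[\mu](\xi)$ is Lipschitz, uniformly in $\mu\in\meas$.
\end{itemize}
Assumption \textbf{(A.3)} covers i.i.d.\ initialization from $\mu_{0}$, but does not require it. Assumption \textbf{(A.4)} follows from \textbf{(A.2)} whenever $\nabla_{\xi}\varphi(x;\cdot)$ is Lipschitz uniformly in $x$, for example when $\varphi(x;\xi)=\cos(x\cdot\xi+b)$. It concerns only an average over the data, so the individual features need not be smooth.

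\subsection{The mean-field limit of particle SGD}

\begin{theorem}\textsc{(McKean--Vlasov Limit)}
\label{Thm:main}
Assume \textbf{(A.1)}--\textbf{(A.4)}.
\begin{itemize}
\item[(i)] Equation \eqref{Eq:PDE} has exactly one weak solution $(\mu^{\ast}_{t})_{0\le t\le T}$ with $\mu^{\ast}_{0}=\mu_{0}$.
\item[(ii)] Every $\mu^{\ast}_{t}$ has a Lebesgue density $p^{\ast}_{t}$. Thus $(p^{\ast}_{t})$ is the unique family of probability densities that solves \eqref{Eq:PDE} with $p_{0}=q_{0}$.
\item[(iii)] For every $N\ge1$, with the constants $B$ and $\Lambda$ of \eqref{Eq:bounded} and \eqref{Eq:Lipschitz},
\begin{equation}
\label{Eq:rate}
\expect\Big[\sup_{0\le t\le T}\beta(\mu^{N}_{t},\mu^{\ast}_{t})\Big]
\le e^{2\Lambda T}\Big(\expect\big[\beta(\widehat{\mu}^{N}_{0},\mu_{0})\big]+6B\sqrt{\frac{T}{N}}+\frac{3B}{N}\Big).
\end{equation}
In particular, $\sup_{t}\beta(\mu^{N}_{t},\mu^{\ast}_{t})\to0$ in probability, and so $(\mu^{N}_{t})$ converges in law to $(p^{\ast}_{t}\,\mathrm{d}\xi)$ in the Skorokhod space of $\meas$-valued paths.
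\end{itemize}
\end{theorem}

The proof is in Appendix \ref{App:main}. It does not use \textbf{(A.1)}, the regularity of $\varphi$ in $x$, or the compactness of the support of $\mu_{0}$.

\subsection{The role of the Lipschitz assumption}

In \cite{KSSX}, the theorem is stated under \textbf{(A.1)}--\textbf{(A.3)} alone. In that form it is false, and it remains false if the claim about densities is dropped.

\begin{proposition}\textsc{(Failure for H\"older Gradients)}
\label{Prop:counter}
For each $\gamma\in(0,1)$, each of the following occurs in a model that satisfies \textbf{(A.1)}--\textbf{(A.3)}, has balanced labels and $\eta>0$, and has a $\gamma$-H\"older gradient $\nabla_{\xi}\varphi$.
\begin{itemize}
\item[(i)] Every weak solution starting from $\mu_{0}$ has an atom for a set of times of positive measure. Hence no family of probability densities solves \eqref{Eq:PDE} with $p_{0}=q_{0}$.
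\item[(ii)] Two different weak solutions start from $\mu_{0}$.
\end{itemize}
\end{proposition}

These examples correspond to two gaps in \cite[Appendix A.2]{KSSX}. There the density is assumed rather than derived. Moreover, the uniqueness step bounds $\nabla f$ by a constant that depends on $f$, and then takes a supremum over test functions constrained only in the sup norm.

The next result records what does survive under weaker hypotheses. It is not needed for Theorem \ref{Thm:main}.

\begin{proposition}\textsc{(Less Regular Drifts)}
\label{Prop:rough}
Assume \textbf{(A.1)}--\textbf{(A.3)}.
\begin{itemize}
\item[(i)] If each $v[\mu]$ is continuous, then the set $\mathcal{S}$ of weak solutions starting from $\mu_{0}$ is nonempty, and $\inf_{\mu\in\mathcal{S}}\sup_{t}\beta(\mu^{N}_{t},\mu_{t})\to0$ in probability.
\item[(ii)] If $v[\mu]$ is Lipschitz on each ball, uniformly in $\mu$, then all of Theorem \ref{Thm:main} holds, apart from the explicit bound \eqref{Eq:rate}.
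\end{itemize}
\end{proposition}

\subsection{Propagation of chaos}

The chaoticity statement \cite[Theorem 4.6]{KSSX} follows from Theorem \ref{Thm:main} by the usual argument \cite{Sz}.

\begin{corollary}\textsc{(Asymptotic Independence)}
\label{Cor:chaos}
Assume \textbf{(A.1)}--\textbf{(A.4)}, and let the initial particles be exchangeable. For fixed $\ell$ and $t$, the law of $(\xi^{1}_{\lfloor Nt\rfloor},\dots,\xi^{\ell}_{\lfloor Nt\rfloor})$ converges weakly to $(\mu^{\ast}_{t})^{\otimes\ell}$.
\end{corollary}

\section{Conclusions}
\label{Sec:conclusions}

The mean-field limit of particle SGD follows from the uniqueness proof for the limiting PDE, once that proof is carried out with an error term. The algorithm itself supplies the approximate solutions from which the exact solution is built. The argument uses only that the updates are bounded and that their mean is Lipschitz in the position and in the measure. It therefore applies to every recursion of the form \eqref{Eq:SGD} with these two properties.

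\appendix

\section{Proofs of the main results}

\textbf{Notation}: We write $|\cdot|$ for the Euclidean norm and $X_{\#}\mu$ for the image of $\mu$ under a map $X$. By mollification, the supremum that defines $\beta$ may be restricted to $f\in C_{b}^{\infty}$. Besides the inequalities of Gr\"onwall and Doob, the proof of Theorem \ref{Thm:main} uses two textbook facts.
\begin{itemize}
\item[\textbf{(F.1)}] The metric $\beta$ is complete on $\meas$ and metrizes weak convergence \cite[Sections 11.3 and 11.5]{Du}.

\item[\textbf{(F.2)}] Call a vector field $w_{t}(\xi)$ on $[0,T]\times\real^{D}$ \emph{admissible} if it is bounded, continuous, and $\Lambda$-Lipschitz in $\xi$. The ODE $\dot{\xi}=w_{t}(\xi)$ then has a flow $X_{s,t}$ from time $s$ to time $t$, which is $e^{\Lambda|t-s|}$-Lipschitz and has inverse $X_{t,s}$. If all $\xi$-derivatives of $w$ are bounded and continuous, then $X_{s,t}(\xi)$ is $C^{1}$ in $(s,\xi)$, and each of its $\xi$-derivatives is bounded uniformly in $s,t$ \cite[Chapter 1]{CL}.
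\end{itemize}

By \textbf{(A.2)}, we have $|\psi_{z}|\le L^{2}$, while $|\nabla\psi_{z}|$ and $\mathrm{Lip}(\psi_{z})$ are at most $2L^{2}$. Therefore
\begin{equation}
\label{Eq:bounded}
|G_{z}|,\ |v|\le B\df2|\eta|L^{2}\Big(1+\frac{L^{2}}{\alpha}\Big),\qquad
\|v[\mu]-v[\nu]\|_{\infty}\le\frac{4|\eta|L^{4}}{\alpha}\,\beta(\mu,\nu).
\end{equation}
Under \textbf{(A.4)}, we can thus fix $\Lambda>0$ such that
\begin{equation}
\label{Eq:Lipschitz}
|v[\mu](\xi)-v[\nu](\zeta)|\le\Lambda\big(|\xi-\zeta|+\beta(\mu,\nu)\big).
\end{equation}

\subsection{Proof of Theorem \ref{Thm:main}}
\label{App:main}

We show that approximate solutions stay close, then that SGD is close to an approximate solution, and finally we read off the theorem.

\medskip
\noindent\textbf{Step 1: Approximate solutions stay close.}

\begin{definition}\textsc{(Approximate Solution)}
Let $w$ be a bounded Borel vector field, and let $\rho\ge0$ be a bounded Borel function of time. A curve $\nu$ \emph{follows $w$ with defect $\rho$} if, for all $f\in C_{b}^{\infty}$ and $0\le a\le b\le T$,
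\begin{equation}
\label{Eq:defect}
\Big|\pair{f}{\nu_{b}-\nu_{a}}-\int_{a}^{b}\pair{w_{s}\cdot\nabla f}{\nu_{s}}\,\mathrm{d}s\Big|
\le\|\nabla f\|_{\infty}\int_{a}^{b}\rho(s)\,\mathrm{d}s.
\end{equation}
It is an \emph{$\varepsilon$-solution} if it follows $w_{s}=v[\nu_{s}]$ with the constant defect $\varepsilon$.
\end{definition}

The weak solutions are exactly the $0$-solutions. By \eqref{Eq:defect}, any curve that follows a field is Lipschitz in time for $\beta$.

\begin{lemma}\textsc{(Transport with a Defect)}
\label{Lemma:linear}
Suppose that $\nu$ follows an admissible field $w$ with defect $\rho$, and let $X$ be the flow of $w$. Then, for all $\lambda\in\meas$ and $t\in[0,T]$,
\[
\beta\big(\nu_{t},(X_{0,t})_{\#}\lambda\big)\le e^{\Lambda t}\beta(\nu_{0},\lambda)+\int_{0}^{t}e^{\Lambda(t-s)}\rho(s)\,\mathrm{d}s.
\]
\end{lemma}

The lemma is proved in Appendix \ref{App:linear}.

Let $\nu$ be an $\varepsilon$-solution and $\nu'$ an $\varepsilon'$-solution. By \eqref{Eq:Lipschitz}, the field $w_{s}=v[\nu'_{s}]$ is admissible, and $\nu$ follows it with defect $\varepsilon+\Lambda\beta(\nu_{s},\nu'_{s})$. The curve $\nu'$ follows it with defect $\varepsilon'$. Apply Lemma \ref{Lemma:linear} to both curves with $\lambda=\nu'_{0}$, and add:
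\[
e^{-\Lambda t}\beta(\nu_{t},\nu'_{t})\le\beta(\nu_{0},\nu'_{0})+\frac{\varepsilon+\varepsilon'}{\Lambda}+\Lambda\int_{0}^{t}e^{-\Lambda s}\beta(\nu_{s},\nu'_{s})\,\mathrm{d}s.
\]
Gr\"onwall's inequality gives
\begin{equation}
\label{Eq:stability}
\sup_{0\le t\le T}\beta(\nu_{t},\nu'_{t})\le e^{2\Lambda T}\Big(\beta(\nu_{0},\nu'_{0})+\frac{\varepsilon+\varepsilon'}{\Lambda}\Big).
\end{equation}

\medskip
\noindent\textbf{Step 2: SGD without its noise is an approximate solution.} Define
\[
\zeta^{k}_{t}\df\xi^{k}_{0}+\int_{0}^{t}v[\mu^{N}_{s}](\xi^{k}_{\lfloor Ns\rfloor})\,\mathrm{d}s,\qquad
\nu^{N}_{t}\df\frac{1}{N}\sum_{k=1}^{N}\delta_{\zeta^{k}_{t}},\qquad
r_{N}\df\frac{1}{N}\sum_{k=1}^{N}\sup_{t\le T}|\xi^{k}_{\lfloor Nt\rfloor}-\zeta^{k}_{t}|.
\]
Then $\nu^{N}_{0}=\widehat{\mu}^{N}_{0}$, and $\beta(\mu^{N}_{t},\nu^{N}_{t})\le r_{N}$ for all $t$. By \eqref{Eq:SGD},
\[
\xi^{k}_{m}-\zeta^{k}_{m/N}=\frac{1}{N}\sum_{j<m}\Big(G_{z_{j}}(\xi^{k}_{j},\widehat{\mu}^{N}_{j})-v[\widehat{\mu}^{N}_{j}](\xi^{k}_{j})\Big).
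\]
The sample $z_{j}$ is independent of the initial particles and of the earlier samples. So the terms of the sum are martingale differences, each with second moment at most $B^{2}$. By Doob's $L^{2}$ inequality, $\expect[\max_{m\le NT}|\xi^{k}_{m}-\zeta^{k}_{m/N}|^{2}]\le4B^{2}T/N$. Between two grid times, $\zeta^{k}$ moves by at most $B/N$. Hence
\begin{equation}
\label{Eq:noise}
\expect[r_{N}]\le2B\sqrt{T/N}+B/N.
\end{equation}
For $f\in C_{b}^{\infty}$, the chain rule gives
\begin{equation}
\label{Eq:chain}
\pair{f}{\nu^{N}_{b}-\nu^{N}_{a}}=\int_{a}^{b}\frac{1}{N}\sum_{k=1}^{N}v[\mu^{N}_{s}](\xi^{k}_{\lfloor Ns\rfloor})\cdot\nabla f(\zeta^{k}_{s})\,\mathrm{d}s.
\end{equation}
By \eqref{Eq:Lipschitz}, replacing $v[\mu^{N}_{s}](\xi^{k}_{\lfloor Ns\rfloor})$ with $v[\nu^{N}_{s}](\zeta^{k}_{s})$ changes the integrand by at most $2\Lambda r_{N}\|\nabla f\|_{\infty}$. Thus, for every outcome, $\nu^{N}$ is a $2\Lambda r_{N}$-solution.

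\medskip
\noindent\textbf{Step 3: The conclusions.} Put $\beta_{N}\df\beta(\widehat{\mu}^{N}_{0},\mu_{0})$. Since $\beta_{N}\le2$, Assumption \textbf{(A.3)} gives $\expect[\beta_{N}]\to0$.

\emph{Existence.} For each $N$, choose one outcome at which $\beta_{N}+r_{N}$ is at most its mean. This gives deterministic curves $\nu^{N}$ whose defects tend to zero and whose initial values tend to $\mu_{0}$. By \eqref{Eq:stability} they are uniformly Cauchy, so by \textbf{(F.1)} they converge uniformly to a continuous curve $\mu^{\ast}$ with $\mu^{\ast}_{0}=\mu_{0}$. For $f\in C_{b}^{\infty}$, the map $\nu\mapsto\pair{v[\nu]\cdot\nabla f}{\nu}$ is Lipschitz for $\beta$, by \eqref{Eq:bounded} and \eqref{Eq:Lipschitz}. We may therefore pass to the limit in \eqref{Eq:defect}, and $\mu^{\ast}$ is a weak solution.

\emph{Uniqueness.} Take $\varepsilon=\varepsilon'=0$ in \eqref{Eq:stability}.

\emph{Density.} Lemma \ref{Lemma:linear}, with $w_{s}=v[\mu^{\ast}_{s}]$, $\rho=0$, and $\lambda=\mu_{0}$, shows that $\mu^{\ast}_{t}(A)=\mu_{0}(X_{t,0}(A))$ for Borel sets $A$. The Lipschitz map $X_{t,0}$ sends Lebesgue null sets to null sets. Hence $\mu^{\ast}_{t}$ is absolutely continuous.

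\emph{Convergence.} Apply \eqref{Eq:stability} to $\nu^{N}$ and $\mu^{\ast}$. For every outcome,
\[
\sup_{0\le t\le T}\beta(\mu^{N}_{t},\mu^{\ast}_{t})\le r_{N}+e^{2\Lambda T}(\beta_{N}+2r_{N})\le e^{2\Lambda T}(\beta_{N}+3r_{N}).
\]
Taking expectations and using \eqref{Eq:noise} proves \eqref{Eq:rate}. \hfill$\square$

\subsection{Proof of Proposition \ref{Prop:counter}}

Let $d=D=1$, let $x=y$ be uniform on $\{-1,+1\}$, and draw the initial particles i.i.d.\ from the uniform law $\mu_{0}$ on $[-1,0]$. Given a compactly supported $\gamma$-H\"older function $u$, set
\[
g(\xi)=\frac12-\kappa\int_{0}^{\xi}u,\qquad
\varphi(x;\xi)=\sin\Big(\frac{\pi x}{2}\Big)\sqrt{g(\xi)},\qquad
\alpha=1,\qquad\eta=\frac{4}{\kappa},
\]
where $\kappa>0$ is so small that $\frac14\le g\le\frac34$. Then \textbf{(A.1)}--\textbf{(A.3)} hold, and $\partial_{\xi}\varphi$ is $\gamma$-H\"older. Since $\psi_{z}=y\widetilde{y}g$, the drift is
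\[
v[\mu](\xi)=c(\mu)u(\xi),\qquad c(\mu)\df4\big(1-\pair{g}{\mu}\big)\in[1,3].
\]

(i) Take $T>1$. Choose $u$ with $\xi u(\xi)\le0$ everywhere and $u(\xi)=-\mathrm{sgn}(\xi)|\xi|^{\gamma}/(1-\gamma)$ on $[-1,1]$. Let $(\mu_{t})$ be a weak solution starting from $\mu_{0}$. Test \eqref{Eq:weak} with a function $f\ge0$ that is nondecreasing in $|\xi|$ and vanishes exactly on $[-1,1]$. Then $uf'\le0$, so $\pair{f}{\mu_{t}}=0$, and $\mu_{t}$ is supported in $[-1,1]$.

Next, test with a function $f_{h}\in C_{b}^{\infty}$ that equals $(\xi^{2}+h)^{(1-\gamma)/2}$ on $[-1,1]$. On that interval,
\[
uf_{h}'=-\Big(\frac{\xi^{2}}{\xi^{2}+h}\Big)^{(1+\gamma)/2}\longrightarrow-\mathbf{1}_{\{\xi\neq0\}}
\qquad\text{boundedly as }h\downarrow0.
\]
Since $c\ge1$, we obtain
\[
0\le\pair{|\xi|^{1-\gamma}}{\mu_{T}}\le1-\int_{0}^{T}\mu_{s}(\real\setminus\{0\})\,\mathrm{d}s.
\]
Therefore $\int_{0}^{T}\mu_{s}(\{0\})\,\mathrm{d}s\ge T-1>0$.

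(ii) Take $T=1/3$, and choose $u$ with $u(\xi)=|\xi|^{\gamma}/(1-\gamma)$ on $[-1,1]$. Put $S(r)=\mathrm{sgn}(r)|r|^{1/(1-\gamma)}$. For $a\in[-1,0]$ and $\tau\in[0,1]$, both
\[
Y_{\tau}(a)=S(\tau-|a|^{1-\gamma})\qquad\text{and}\qquad Y_{\tau}(a)=\min\{S(\tau-|a|^{1-\gamma}),0\}
\]
solve $\partial_{\tau}Y=u(Y)$ with $Y_{0}(a)=a$. For either choice, let $\tau(t)$ be the inverse of the function $\tau\mapsto\int_{0}^{\tau}\mathrm{d}\sigma/c((Y_{\sigma})_{\#}\mu_{0})$. It is defined on $[0,1/3]$ because $c\le3$. By the chain rule, $\mu_{t}=(Y_{\tau(t)})_{\#}\mu_{0}$ is a weak solution. For $t>0$, the first of these solutions gives positive mass to $(0,\infty)$, and the second does not. \hfill$\square$

\subsection{Proof of Proposition \ref{Prop:rough}}

(i) Equations \eqref{Eq:bounded}, \eqref{Eq:noise}, and \eqref{Eq:chain} do not use \textbf{(A.4)}. Realize all the particle systems on one probability space. Every sequence $N\to\infty$ has a subsequence along which $\beta_{N}+r_{N}\to0$ almost surely. Fix an outcome at which this holds. The curves $\nu^{N}$ are $B$-Lipschitz for $\beta$. Their values form a tight family, since the initial measures converge and each $\zeta^{k}$ moves by at most $BT$. By the theorems of Prokhorov and Arzel\`a--Ascoli, the curves are relatively compact for uniform convergence. It suffices to show that every limit point $\mu$ lies in $\mathcal{S}$.

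Along a subsequence with $\nu^{N}\to\mu$, we also have $\mu^{N}\to\mu$ uniformly. Replacing $\nabla f(\zeta^{k}_{s})$ with $\nabla f(\xi^{k}_{\lfloor Ns\rfloor})$ in \eqref{Eq:chain} gives
\[
\pair{f}{\nu^{N}_{t}-\nu^{N}_{0}}=\int_{0}^{t}\pair{v[\mu^{N}_{s}]\cdot\nabla f}{\mu^{N}_{s}}\,\mathrm{d}s+\mathcal{O}(r_{N}).
\]
By \eqref{Eq:bounded}, $v[\mu^{N}_{s}]$ converges uniformly to the bounded continuous field $v[\mu_{s}]$. Dominated convergence now yields \eqref{Eq:weak}.

(ii) By part (i), only uniqueness and absolute continuity remain. Let $\omega(\xi)=\sqrt{1+|\xi|^{2}}$, and choose $R$ such that $\omega\le R-BT-1$ on the support of $\mu_{0}$. For $\kappa>0$, the test function $f=(1+e^{\kappa(R-\omega)})^{-1}$ satisfies $|\nabla f|\le\kappa f$. For $\mu\in\mathcal{S}$, Equation \eqref{Eq:weak} and Gr\"onwall's inequality give
\[
\tfrac12\,\mu_{t}(\{\omega\ge R\})\le\pair{f}{\mu_{t}}\le e^{\kappa BT}\pair{f}{\mu_{0}}\le e^{-\kappa}.
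\]
Letting $\kappa\to\infty$ shows that $\mu_{t}$ is concentrated on $\{\omega<R\}$. Take $\theta\in C_{c}^{\infty}$ with $0\le\theta\le1$ and $\theta=1$ on this ball. Every $\mu\in\mathcal{S}$ also solves \eqref{Eq:weak} with $\theta v$ in place of $v$. This field is bounded and satisfies \eqref{Eq:Lipschitz} for some $\Lambda$. Step 1 and the density argument of Step 3 use nothing else about the field, so they apply. \hfill$\square$

\subsection{Proof of Corollary \ref{Cor:chaos}}

The recursion \eqref{Eq:SGD} preserves exchangeability. Let $f_{1},\dots,f_{\ell}$ be bounded and continuous. The product $\prod_{k}\pair{f_{k}}{\mu^{N}_{t}}$ is an average over $N^{\ell}$ tuples of indices, of which a fraction at most $\ell^{2}/N$ contain a repetition. Hence
\[
\expect\Big[\prod_{k=1}^{\ell}f_{k}(\xi^{k}_{\lfloor Nt\rfloor})\Big]=\expect\Big[\prod_{k=1}^{\ell}\pair{f_{k}}{\mu^{N}_{t}}\Big]+\mathcal{O}(1/N)\longrightarrow\prod_{k=1}^{\ell}\pair{f_{k}}{\mu^{\ast}_{t}},
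\]
by Theorem \ref{Thm:main} and bounded convergence. \hfill$\square$

\section{Proof of the auxiliary result}

\subsection{Proof of Lemma \ref{Lemma:linear}}
\label{App:linear}

Suppose first that all $\xi$-derivatives of $w$ are bounded and continuous. Fix $t$, and fix $f\in C_{b}^{\infty}$ with $\|f\|_{\infty}\le1$ and $\|\nabla f\|_{\infty}\le1$. For $s\le t$, put $f_{s}\df f\circ X_{s,t}$. Since $f_{s}(X_{0,s}(\xi))$ does not depend on $s$, fact \textbf{(F.2)} gives
\[
\partial_{s}f_{s}=-w_{s}\cdot\nabla f_{s},\qquad\|f_{s}\|_{\infty}\le1,\qquad\|\nabla f_{s}\|_{\infty}\le e^{\Lambda(t-s)}.
\]
Moreover, $f_{s}$ and $w_{s}\cdot\nabla f_{s}$ lie in $C_{b}^{\infty}$, with bounds that are uniform in $s$. For $0\le a<b\le t$,
\begin{align*}
\pair{f_{b}}{\nu_{b}}-\pair{f_{a}}{\nu_{a}}
&=\pair{f_{b}}{\nu_{b}-\nu_{a}}-\int_{a}^{b}\pair{w_{s}\cdot\nabla f_{s}}{\nu_{a}}\,\mathrm{d}s\\
&=\pair{f_{b}}{\nu_{b}-\nu_{a}}-\int_{a}^{b}\pair{w_{s}\cdot\nabla f_{b}}{\nu_{s}}\,\mathrm{d}s+\mathcal{O}\big((b-a)^{2}\big)\\
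&\le\int_{a}^{b}e^{\Lambda(t-s)}\rho(s)\,\mathrm{d}s+\mathcal{O}\big((b-a)^{2}\big).
\end{align*}
The second line holds because $\beta(\nu_{a},\nu_{s})$ and $\|\nabla f_{s}-\nabla f_{b}\|_{\infty}$ are both $\mathcal{O}(b-a)$, uniformly in $a,b$. The third line is \eqref{Eq:defect} for $f_{b}$. Summing over a partition of $[0,t]$ whose mesh tends to zero, we get
\[
\pair{f}{\nu_{t}}\le\pair{f_{0}}{\nu_{0}}+\int_{0}^{t}e^{\Lambda(t-s)}\rho(s)\,\mathrm{d}s.
\]
Also, $\pair{f_{0}}{\nu_{0}}\le\pair{f_{0}}{\lambda}+e^{\Lambda t}\beta(\nu_{0},\lambda)$ and $\pair{f_{0}}{\lambda}=\pair{f}{(X_{0,t})_{\#}\lambda}$. Taking the supremum over $f$ proves the lemma for smooth $w$.

In general, convolve $w$ in $\xi$ with a smooth probability density supported in $\{|\xi|\le h\}$. The resulting field $w^{h}$ is admissible and smooth in the above sense, and $|w^{h}-w|\le\Lambda h$. Thus $\nu$ follows $w^{h}$ with defect $\rho+\Lambda h$. By Gr\"onwall's inequality, the flows of $w^{h}$ and $w$ differ by at most $he^{\Lambda T}$. Apply the smooth case to $w^{h}$ and let $h\downarrow0$. \hfill$\square$

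\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Second edition, Birkh\"auser, 2008.

\bibitem{Be} M. Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. 1709, Springer, 1999.

\bibitem{BH} W. Braun and K. Hepp. The Vlasov dynamics and its fluctuations in the $1/N$ limit of interacting classical particles. \emph{Comm. Math. Phys.} 56:101--113, 1977.

\bibitem{CMY} L. Chizat, P. Marion, and Y. Yesbay. Phase diagram of dropout for two-layer neural networks in the mean-field regime. arXiv:2510.07554, 2025.

\bibitem{CL} E. A. Coddington and N. Levinson. \emph{Theory of Ordinary Differential Equations}. McGraw-Hill, 1955.

\bibitem{CDFM} M. Coghi, J.-D. Deuschel, P. K. Friz, and M. Maurelli. Pathwise McKean--Vlasov theory with additive noise. \emph{Ann. Appl. Probab.} 30, 2020.

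\bibitem{DGMN} A. Descours, A. Guillin, M. Michel, and B. Nectoux. Law of large numbers and central limit theorem for wide two-layer neural networks: the mini-batch and noisy case. \emph{J. Mach. Learn. Res.} 25, 2024. arXiv:2207.12734.

\bibitem{Do} R. L. Dobrushin. Vlasov equations. \emph{Funct. Anal. Appl.} 13:115--123, 1979.

\bibitem{Du} R. M. Dudley. \emph{Real Analysis and Probability}. Cambridge University Press, 2002.

\bibitem{GNS} A. Guillin, B. Nectoux, and P. Stos. Uniform-in-time concentration in two-layer neural networks via transportation inequalities. arXiv:2603.01842, 2026.

\bibitem{KSSX} M. Badiei Khuzani, L. Shen, S. Shahrampour, and L. Xing. A mean-field theory for kernel alignment with random features in generative and discriminative models. arXiv:1909.11820, 2019.

\bibitem{MMM} S. Mei, T. Misiakiewicz, and A. Montanari. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. In \emph{Conference on Learning Theory}, 2019. arXiv:1902.06015.

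\bibitem{MMN} S. Mei, A. Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{Proc. Natl. Acad. Sci. USA} 115:E7665--E7671, 2018.

\bibitem{PR} B. Piccoli and F. Rossi. Transport equation with nonlocal velocity in Wasserstein spaces: convergence of numerical schemes. \emph{Acta Appl. Math.} 124:73--105, 2013.

\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. In \emph{Advances in Neural Information Processing Systems} 20, 2007.

\bibitem{SS} J. Sirignano and K. Spiliopoulos. Mean field analysis of neural networks: a law of large numbers. \emph{SIAM J. Appl. Math.} 80:725--752, 2020.

\bibitem{Sz} A.-S. Sznitman. Topics in propagation of chaos. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math. 1464, Springer, 1991.

\end{thebibliography}

\end{document}
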